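# The Exact Price of Common Descent in Fair Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning (FL), a single model must serve clients with different data. A prominent way to treat them fairly is *common descent*, in which no update may raise any client's loss. Such methods are known to reach the Pareto front, but this says nothing about how fair the final model is. In this paper we determine what common descent can guarantee. Suppose that some model reduces each client's loss by a prescribed fair amount, and that the losses have condition number $\kappa$. For every $\kappa$ and every number of rounds, we find the exact fraction of these reductions that the best common-descent algorithm secures. For $\kappa\ge4$ it increases to $1/(1+\sqrt\kappa)$, and the continuous trajectories of MGDA and Nash-MTL attain this constant. When each client is conditioned relative to its own quasi-Newton matrix, the optimal fraction drops to $\Theta(\log\kappa/\kappa)$, even for randomized algorithms that see exact Hessians. Finally, suppose that clients agree to give back at most a fraction $\beta$ of their past gains. The optimal fraction then tends to $\beta$ as $\kappa\to\infty$, and under shared curvature any smaller fraction is reached at an accelerated rate.

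## 1 Introduction

In FL, a server repeatedly broadcasts a model and updates it using information returned by the clients (McMahan et al., 2017). Minimizing the average loss can leave some clients poorly served. One line of work therefore treats the local losses as separate objectives and moves only in directions that decrease all of them. It includes FedMGDA+ (Hu et al., 2022) and AdaFed (Hamidi & Yang, 2024), both based on the multiple gradient descent algorithm (MGDA).

Hamidi & Ye (2025) added curvature to this approach. Their method, DQN-Fed, asks each loss to fall in proportion to the decrease promised by that client's own quasi-Newton step. The premise is that a fair division of every step, with nobody ever harmed, produces a fair model.

Nevertheless, the available theory does not test this premise. It proves convergence to *some* Pareto-stationary point, and a model that is ideal for one client and nearly useless for the others is such a point. Moreover, common descent is irrevocable. A client that happens to gain a lot early must keep that gain, and this can exclude the fair model permanently.

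We therefore ask: **if some model gives every client its fair gain, what fraction of these gains can common descent deliver, and how quickly?** We call this fraction the *share*. Our contributions are the following.

- **An exact answer under shared curvature.** The optimal share after $T$ rounds is given by an explicit quadratic recursion. It has order $\min\{T,\sqrt\kappa\}/\kappa$, and its limit is $1/(1+\sqrt\kappa)$ for $\kappa\ge4$ (Theorem 4.2).

- **Fairness guarantees for existing directions.** The fraction $1/(1+\sqrt\kappa)$ is attainable for every concave, monotone, homogeneous welfare function, without knowledge of its optimal value. For $\kappa\ge4$, the trajectories of MGDA and Nash-MTL are worst-case optimal among all common-descent methods (Theorem 4.3).

- **A tight answer under client-specific curvature.** With one quasi-Newton matrix per client, the optimal share is $\Theta(\min\{T,\log 2\kappa\}/\kappa)$. Differences between the clients' geometries thus square the price of common descent, up to a logarithm (Theorem 4.4).

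- **A sharp remedy.** Allowing clients to give back a fraction $\beta$ of their gains yields the share $\beta$. No asymptotically larger share is possible, even for two clients and with exact line searches. Under shared curvature, any fixed share below $\beta$ takes $\tilde\Theta(\sqrt\kappa)$ rounds (Theorems 4.5 and 4.6).

## 2 Related Works

• **Fairness in FL.** Standard criteria include the worst client's loss (Mohri et al., 2019), the Nash product (Zhang et al., 2022), and the Kalai–Smorodinsky criterion of relative improvement (Han et al., 2026). These works specify which model is fair. We study how much of that model's benefit survives the requirement of common descent.

• **Common-descent methods.** MGDA goes back to Mukai (1980), Fliege & Svaiter (2000) and Désidéri (2012), and its Newton version to Fliege et al. (2009). Nash-MTL (Navon et al., 2022) solves a bargaining problem at each step and, for convex losses, converges to a Pareto-optimal point. Recent rates and lower bounds also measure progress toward the Pareto front as a whole (Sampaio, 2025; Hu et al., 2026; Wu et al., 2026). It is known qualitatively that descent can stop at an undesirable Pareto point, and Mahapatra & Rajan (2020) introduced controlled ascent for this reason. We know of no earlier approximation ratio, or matching limitation, for the cumulative gains of common descent.

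• **Monotone and safe procedures.** Champsaur (1976) studied which Pareto optima can be reached by monotone planning procedures, and Ehtamo et al. (1999) studied fair improving directions in negotiation. Safe optimization keeps all queries in a fixed feasible set (Usmanova & Levy, 2025). In our problem each query tightens the constraints on all later ones.

• **Techniques we borrow.** Certifying steps with quadratic bounds is the idea of the moving-balls method (Auslender et al., 2010) and of the gradient mapping for minimax problems (Nesterov, 2004, §2.3). Theorem 4.6(i) is a direct use of that idea. The minimum-norm projections in Theorem 4.6(ii) come from level methods (Lemaréchal et al., 1995; Lan, 2015). Indistinguishable instances and hidden random directions are standard in oracle complexity (Nemirovski & Yudin, 1983; Woodworth & Srebro, 2016).

## 3 Notation and Preliminaries

### 3.1 Notation

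There are $K$ clients with differentiable losses $f_k:\mathbb R^d\to\mathbb R$. The initial model is $\theta^0=0$. The *gain* of client $k$ is
$$u_k(\theta)=f_k(0)-f_k(\theta),$$
and $u=(u_1,\dots,u_K)$. Vector inequalities are coordinatewise. We write $x_+=\max\{x,0\}$ and $\|v\|_B^2=v^\top Bv$. When an instance is described by its gains, its losses are $f_k=-u_k$.

### 3.2 Preliminaries and Definitions

#### 3.2.1 Curvature

Each client has a known matrix $B_k\succ0$ that describes its curvature up to a factor $\kappa\ge1$:
$$\tfrac12\|v\|_{B_k}^2\le f_k(\theta+v)-f_k(\theta)-\nabla f_k(\theta)\cdot v\le\tfrac\kappa2\|v\|_{B_k}^2\qquad\text{for all }\theta,v.\tag{1}$$
For twice differentiable losses, this says $B_k\preceq\nabla^2f_k\preceq\kappa B_k$.

Curvature is *shared* if $B_k=\mu_kB$ for one matrix $B$ and scalars $\mu_k>0$. The case $B=I$ is the usual class of smooth, strongly convex losses. In proofs about shared curvature, we rescale each client and change coordinates so that all $B_k=I$. Curvature is *client-specific* if the $B_k$ are arbitrary, as in quasi-Newton FL. The initial quasi-Newton decrement of client $k$ is
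$$D_k=\nabla f_k(0)^\top B_k^{-1}\nabla f_k(0).$$

#### 3.2.2 Shares and algorithms

**Definition 3.1.** A *target* is a nonzero vector $a\in\mathbb R_+^K$. It is *feasible* if $u(z)\ge a$ for some model $z$. The *share* of $\theta$ is $\min_{k:a_k>0}u_k(\theta)/a_k$.

The target encodes the fairness criterion. Equal entries give egalitarian fairness, while $a_k\propto D_k$ is the cumulative counterpart of the DQN-Fed rule.

An algorithm knows $\kappa$, the $B_k$, the target and the horizon $T$. In round $t=0,\dots,T-1$, it broadcasts $\theta^t$, receives local information about each loss at $\theta^t$, and chooses $\theta^{t+1}$. Local information is anything that is the same for two functions agreeing near $\theta^t$. It includes values and all existing derivatives. Randomization and unlimited computation are allowed. The output $\theta^T$ counts as a broadcast model.

**Definition 3.2.** A run has *give-back* at most $\beta\in[0,1]$ if
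$$u(\theta^t)\ge(1-\beta)\,u(\theta^j)\qquad\text{for all }j\le t.\tag{2}$$
An algorithm has give-back $\beta$ if (2) holds almost surely on every instance of the class, whether or not the target is feasible. *Common descent* is the case $\beta=0$.

Let $S_{\rm sh}(\kappa,T)$ be the supremum, over common-descent algorithms, of the worst-case expected share of $\theta^T$. The worst case ranges over all $K$, all $d$, all instances with shared curvature and all feasible targets. Define $S_{\rm cl}(\kappa,T)$ in the same way for client-specific curvature.

**Lemma 3.3 (Decoys).** Fix an algorithm with give-back $\beta$, an instance, and countably many other instances with the same matrices and target, called decoys. The following holds almost surely. Whenever a decoy agrees with the instance near $\theta^0,\dots,\theta^t$, the models $\theta^0,\dots,\theta^{t+1}$ satisfy (2) for the decoy's gains.

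*Proof.* For almost every random seed, (2) holds on all the decoys at once. For a fixed seed, identical answers produce identical models. ∎

## 4 Motivation and Methodology

### 4.1 Motivation

Matching quasi-Newton decrements does not by itself ensure descent. Take $f_{1,2}(\theta)=\frac12\|\theta\mp(1,0)\|^2$ on $\mathbb R^2$. At $(0,y)$ with $y\ne0$, both exact decrements equal $1+y^2$. With its prescribed step size, the DQN-Fed update subtracts $(0,(1+y^2)/y)$ and so maps $y$ to $-1/y$. It cycles, and it raises both losses whenever $|y|<1$. We therefore do not rely on the convergence claims of Hamidi & Ye (2025).

Smaller steps can restore descent, but a second obstacle remains. Let
$$s^*=\frac1{1+\sqrt\kappa},\qquad\text{so that}\qquad\kappa(s^*)^2=(1-s^*)^2.$$
On the real line, let one gain rise with curvature $\kappa$ to a peak at $s^*$ and then fall with curvature $1$. It returns to zero at $1$. Let a second gain be increasing and nearly linear. Models just below $1$ benefit both clients, yet a continuous common-descent path must stop at $s^*$. The second client receives only about $s^*$ times what it could have had.

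We will see that for $\kappa\ge4$ this example is the worst case under shared curvature, and far from the worst under client-specific curvature.

### 4.2 Methodology

By (1), a step $\delta$ from $\theta$ increases $u_k$ by at least the *certified gain*
$$G_k(\theta;\delta)=\nabla u_k(\theta)\cdot\delta-\tfrac\kappa2\|\delta\|_{B_k}^2.$$
This is a concave function of $\delta$ that the server can compute. We compare the server's step with two steps defined by an unknown fair model $z$.

The first points toward $z$. For $0\le\eta\le1/\kappa$, the left side of (1) gives
$$G_k\big(\theta;\eta(z-\theta)\big)\ge\eta\big(u_k(z)-u_k(\theta)\big).\tag{3}$$
This step may harm a client that has already gained more than $u_k(z)$.

The second is parallel to the segment from the *initial* model to $z$. To analyze it, define
$$\psi(s)=s(1-s)+\frac{(1-s)^2}{\kappa}.$$

**Lemma 4.1.** If $s\in[0,1]$, $\eta\ge0$ and $\|\theta\|_{B_k}\le s\|z\|_{B_k}$, then
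$$G_k(\theta;\eta z)\ge\eta\,u_k(z)+\tfrac{\kappa\eta}2\|z\|_{B_k}^2\big(\psi(s)-s-\eta\big).$$

*Proof.* Drop the index $k$ and use the norm of $B_k$. By (1),
$$u(z)\le u(\theta)+\nabla u(\theta)\cdot(z-\theta)-\tfrac12\|z-\theta\|^2,\qquad 0\ge u(\theta)-\nabla u(\theta)\cdot\theta-\tfrac\kappa2\|\theta\|^2.$$
Together these give
$$\nabla u(\theta)\cdot z\ge u(z)+\tfrac12\|z-\theta\|^2-\tfrac\kappa2\|\theta\|^2\ge u(z)+\tfrac12\big((1-s)^2-\kappa s^2\big)\|z\|^2.\tag{4}$$
Multiply by $\eta$ and subtract $\frac\kappa2\eta^2\|z\|^2$. ∎

The gain already collected does not appear in (4). Only the distance travelled matters. Under shared curvature, the server can keep this distance small for all clients at once by always taking the shortest adequate step.

### 4.3 The Shortest-Step Algorithm

Define
$$\rho_0=0,\qquad\rho_{t+1}=\max_{0\le s\le\rho_t}\psi(s).\tag{5}$$
The maximizer of $\psi$ on $[0,1]$ is $\hat s=0$ for $\kappa\le2$, and $\hat s=(\kappa-2)/(2\kappa-2)$ otherwise.

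> **Algorithm 1** (shared curvature).
>
> Set $s_t=\min\{\rho_t,\hat s\}$ for $t<T$, and $s_T=\rho_T$. For $t=0,\dots,T-1$:
>
> 1. Broadcast $\theta^t$ and collect the gradients.
> 2. Find $\delta^t$ minimizing $\|\delta\|_B$ subject to $G_k(\theta^t;\delta)\ge(s_{t+1}-s_t)a_k$ for all $k$. If no such step exists, take $\delta^t=0$.
> 3. Set $\theta^{t+1}=\theta^t+\delta^t$.

Each client sends one gradient per round, and the server solves one convex program.

### 4.4 Fairness and convergence results

The first three theorems concern common descent. The last two concern positive give-back.

**Theorem 4.2 (Shared curvature).** For all $\kappa\ge1$ and $T\ge1$,
$$S_{\rm sh}(\kappa,T)=\rho_T,$$
and Algorithm 1 attains this value. The sequence $\rho_T$ is nondecreasing, with limit
$$\rho_\infty=\begin{cases}1/\kappa,&1\le\kappa\le2,\\ \kappa/(4\kappa-4),&2\le\kappa\le4,\\ 1/(1+\sqrt\kappa),&\kappa\ge4.\end{cases}$$
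For $\kappa\ge4$, we have $s^*(1-e^{-T/\sqrt\kappa})\le\rho_T\le\min\{s^*,T/\kappa\}$.

The constant $s^*$ does not require a known target. Call $W:\mathbb R_+^K\to\mathbb R_+$ a *welfare function* if it is continuous, concave, nondecreasing and positively homogeneous of degree one. Four examples are
$$\min_ku_k,\qquad\min_k\frac{u_k}{D_k},\qquad\Big(\prod_ku_k\Big)^{1/K},\qquad\frac1K\sum_ku_k.\tag{6}$$

**Theorem 4.3 (Welfare).** Assume shared curvature. Let $z$ maximize $W(u(\cdot))$ subject to $u\ge0$. Suppose that its value $W^*$ is positive, and put $R=\|z\|_B$.

(i) Fix $r>0$. Let each step maximize $W(G(\theta^t;\delta))$ subject to $G(\theta^t;\delta)\ge0$ and $\|\delta\|_B\le r$. This is a common-descent method, and
$$W(u(\theta^T))\ge\min\Big\{\frac{Tr}R,\ \frac1{1+\sqrt\kappa}-\frac{\sqrt\kappa\,r}R\Big\}\,W^*.$$

(ii) Let $\theta(\tau)$, $0\le\tau\le s^*R$, be a Lipschitz curve starting at $0$. Suppose that almost everywhere its velocity maximizes $W((\nabla u_k\cdot v)_k)$ subject to $\|v\|_B\le1$ and $\nabla u_k\cdot v\ge0$ for all $k$. Then its endpoint has welfare at least $W^*/(1+\sqrt\kappa)$.

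(iii) For $\kappa\ge4$ and each criterion in (6), no common-descent algorithm guarantees a fraction of $W^*$ larger than $1/(1+\sqrt\kappa)$, however long it runs.

For $B=I$, the velocity in (ii) is the normalized MGDA direction when $W$ is the minimum. It is the normalized Nash-MTL direction when $W$ is the geometric mean.

With client-specific matrices, a step that is short for one client may be long for another. The next theorem shows that no algorithm avoids the resulting loss.

**Theorem 4.4 (Client-specific curvature).** For all $\kappa\ge1$ and $T\ge1$,
$$\frac{\min\{T,\log_22\kappa\}}{75\,\kappa}\le S_{\rm cl}(\kappa,T)\le\frac{23\min\{T,\log_22\kappa\}}{\kappa}.$$
The left inequality is achieved deterministically, using only gradients. For $\kappa\ge4$, the right inequality already holds with $d<4\kappa$ and $K=2d+1$.

Our next limitation holds for a wider class of algorithms. An algorithm *with line search* may also name trial points, which are exempt from (2). It learns the restriction of each loss to the linear span of all points named so far, whether broadcast or trial. We do not require it to satisfy (2) on every instance, so it may gamble.

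**Theorem 4.5 (Give-back is necessary).** Let $\kappa>1$, $\beta\in[0,1]$, $A\ge1$ and $d\ge2$, and put
$$\gamma=\Big(1+\frac1A\Big)^2\Big(\beta+4(A+1)\sqrt{\tfrac2{\kappa-1}}\Big).$$
There is a random two-client instance on $\mathbb R^d$, with $B_1=B_2=I$ and $f_1(0)=f_2(0)$, that has the following property. For any algorithm with line search that names at most $N$ points, with probability at least $1-2\kappa N/(d-1)$, either the run violates (2) or every broadcast model satisfies
$$\min_ku_k(\theta^t)\le\gamma\,\max_\theta\min_ku_k(\theta).$$

The choice $A=1$ gives $\gamma\le4\beta+46/\sqrt{\kappa-1}$. The choice $A=\kappa^{1/4}$ gives $\gamma=\beta+O(\kappa^{-1/4})$ as $\kappa\to\infty$. Because the initial losses are equal, $\min_ku_k$ is the reduction in the worst client's loss.

**Theorem 4.6 (Give-back is sufficient).** The following shares are achieved for every feasible target.

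(i) For $0<\beta<1$ and client-specific curvature, an algorithm with give-back $\beta$ achieves share $\beta$ in $\lceil\kappa\ln\frac1{1-\beta}\rceil$ rounds.

(ii) For $0<\rho<\beta\le1$ and shared curvature, an algorithm with give-back $\beta$ achieves share $\rho$ in
$$O\Big((\beta-\rho)^{-5}\sqrt\kappa\,\min_{k:a_k>0}\ln\frac{D_k}{a_k}\Big)$$
rounds.

Both algorithms use only values and gradients. Conversely, for any $\beta\le1$, guaranteeing share $\rho$ requires at least $\frac\rho2\sqrt{\kappa-1}$ rounds.

Theorems 4.2–4.6 are proved in Appendices A–E, respectively.

## 5 Analysis of Results

(i) *More rounds cannot repair common descent.* At $\kappa=100$, its best guarantee is $1/11$ of the fair gains. If clients agree to retain only half of their best gain so far, the guarantee is $1/2$ for every $\kappa$.

(ii) *Curvature affects fairness as well as speed.* For quadratic losses with $B_k$ equal to the Hessian, $\kappa=1$ and (3) delivers the whole target in one step. Inexact client-specific matrices are much less useful. In our worst-case guarantees, such matrices with factor $\kappa_1$ beat a shared matrix with factor $\kappa_2$ only if $\kappa_1/\log2\kappa_1=O(\sqrt{\kappa_2})$.

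(iii) *The extra loss in Theorem 4.4 is caused by missing information.* By (4), the segment from $0$ to $s^*z$ is a common-descent path with share at least $s^*$, even under client-specific curvature. The server cannot discover this path without locking in gains that block it.

(iv) *Scope.* The guarantees assume (1), exact information and full participation. The limitations apply to methods that obtain gradients only at broadcast models. They do not cover methods that exchange gradients at auxiliary models exempt from (2), for example through local epochs. We have not optimized the constants in Theorem 4.4 or the power of $\beta-\rho$ in Theorem 4.6.

## 6 Conclusion

We determined how fair a model can be made without ever raising a client's loss. The optimal share is known exactly under shared curvature, and up to absolute constants under client-specific curvature. In both cases it vanishes as conditioning worsens. A guarantee independent of conditioning requires clients to give back part of their gains, and the best such guarantee equals the fraction they agree to give back.

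## Appendix A. Proof of Theorem 4.2

### A.1 The recursion

The function $\psi$ maps $[0,1]$ into itself and is concave and 1-Lipschitz there. Hence $\Psi(r)=\max_{0\le s\le\min\{r,1\}}\psi(s)$ is nondecreasing and 1-Lipschitz, and $(\rho_t)$ is nondecreasing. We have
$$\psi(s)-s=c(s)(s^*-s),\qquad c(s)=\frac{1+\sqrt\kappa}\kappa\big(1+(\sqrt\kappa-1)s\big)\ge\frac1{\sqrt\kappa}.\tag{7}$$
Also $\psi'(s^*)=1-2/\sqrt\kappa$, so $\hat s\ge s^*$ exactly when $\kappa\ge4$.

If $\kappa\ge4$, then $\rho_{t+1}=\psi(\rho_t)\le s^*$. By (7), $s^*-\rho_{t+1}\le(1-\kappa^{-1/2})(s^*-\rho_t)$. Together with $\psi(s)-s\le1/\kappa$, this gives the stated bounds.

If $\kappa<4$, then $\psi(s)-s$ is bounded away from zero on $[0,\hat s]$. So $\rho_t\ge\hat s$ after finitely many steps, and all later terms equal $\psi(\hat s)$. This value is $1/\kappa$ for $\kappa\le2$ and $\kappa/(4\kappa-4)$ otherwise. In every case, $\rho_\infty=\Psi(s^*)$.

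### A.2 The guarantee

The schedule satisfies $s_t\le s_{t+1}\le\rho_{t+1}=\psi(s_t)$. All certified gains are nonnegative, so Algorithm 1 is a common-descent algorithm.

Suppose $u(z)\ge a$. We show by induction that $\|\theta^t\|\le s_t\|z\|$ and $u(\theta^t)\ge s_ta$. Put $\eta=s_{t+1}-s_t$, so that $\eta\le\psi(s_t)-s_t$. By Lemma 4.1, $\eta z$ satisfies the constraints of step 2. Thus $\|\delta^t\|\le\eta\|z\|$, and the gains increase by at least $\eta a$. This completes the induction and gives $u(\theta^T)\ge\rho_Ta$.

### A.3 The limitation

Take $d=1$ and all $B_k=1$. Let $M\ge1$, and let $1/\nu$ be a positive integer. There is one client $0$, and one *guard* for each $\sigma\in\{\nu,2\nu,\dots,1\}$, with gains
$$u_0(s)=Ms+\tfrac12s(1-s),\qquad u_\sigma(s)=\tfrac12s(1-s)+\tfrac{\kappa-1}2\big[\sigma^2(1-s)-(\sigma-s)_+^2\big].$$
These satisfy (1). Each $u_\sigma$ is strictly concave and vanishes at $0$ and $1$. The target $a_0=M$, $a_\sigma=0$ is met at $z=1$.

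The guards confine a common-descent run to $[0,1]$. On this interval $u_0$ is strictly increasing, so $(\theta^t)$ is nondecreasing.

For each $\sigma$, form a decoy by replacing $(\sigma-s)_+^2$ with $(\sigma-s)^2$ in that one guard. Its gain becomes
$$\hat u_\sigma(s)=\tfrac\kappa2\,s\,\big(\psi(\sigma)+\sigma-s\big).$$
Suppose $\theta^{t+1}>\theta^t$, and let $\sigma$ be the grid point in $(\theta^t,\theta^t+\nu]$. This decoy agrees with the instance near all models broadcast so far. By Lemma 3.3, $\hat u_\sigma(\theta^{t+1})\ge\hat u_\sigma(\theta^t)$. Therefore
$$\theta^{t+1}\le\psi(\sigma)+\sigma-\theta^t\le\psi(\theta^t)+2\nu.\tag{8}$$
Induction gives $\theta^T\le\rho_T+2T\nu$ almost surely. The share is thus at most $\rho_T+2T\nu+1/(8M)$. Let $\nu\to0$ and $M\to\infty$. ∎

The same instance limits all rounds simultaneously. By (7) and (8), the run can move from $\theta^t$ only if $\theta^t\le s^*+2\nu\sqrt\kappa$. Hence
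$$\sup_t\theta^t\le\rho_\infty+2\nu(1+\sqrt\kappa).\tag{9}$$

## Appendix B. Proof of Theorem 4.3

Concavity and homogeneity make $W$ superadditive.

(i) Put $\eta=r/R$, so that $\|\theta^t\|\le t\eta R$. If $t\eta\le s^*-\sqrt\kappa\,\eta$, then (7) gives $\psi(t\eta)-t\eta\ge\eta$. By Lemma 4.1, the step $\eta z$ is then admissible and has certified gains at least $\eta u(z)$. The chosen step therefore satisfies $W(G(\theta^t;\delta^t))\ge\eta W^*$. There are at least $\min\{T,s^*/\eta-\sqrt\kappa\}$ such rounds, and the other rounds have nonnegative certified gains. Monotonicity and superadditivity finish the proof.

(ii) For $\tau\le s^*R$ we have $\|\theta(\tau)\|\le s^*R$. By (4), the direction $v=z/R$ has $\nabla u_k\cdot v\ge u_k(z)/R$ for every $k$. Hence $W(\frac{d}{d\tau}u(\theta(\tau)))\ge W^*/R$ almost everywhere. Integrate, using Jensen's inequality and homogeneity.

(iii) Use the instance of A.3 with the comparison model $z'=1-\nu$. The decoys have the same decrements $D_k$, so (9) applies for each criterion. Thus, for all $t$,
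$$\frac{u_0(\theta^t)}{u_0(z')}\le q:=\frac{s^*+2\nu(1+\sqrt\kappa)+1/(8M)}{1-\nu}.$$
The guards' gains are positive at $z'$, bounded above, and independent of $M$. For fixed $\nu$, we make client $0$ determine the welfare ratio as follows.

- For the minimum, multiply the guards and their matrices by a large constant. Client $0$ then attains the minimum at $z'$, so the ratio is at most $q$.
- For $\min_ku_k/D_k$, note that $D_0=(M+\frac12)^2$. For large $M$, client $0$ again attains the minimum at $z'$.
- For the geometric mean, use $J$ copies of client $0$. The ratio is at most $q+o(1)$ as $J\to\infty$.
- For the average, the ratio is at most $q+o(1)$ as $M\to\infty$.

These changes do not affect (9). Finally, $q$ tends to $s^*$ as $M\to\infty$ and then $\nu\to0$. ∎

## Appendix C. Proof of Theorem 4.4

### C.1 The guarantee

The algorithm takes only part of each certified step. The unused part later compensates clients that would be harmed by a move toward $z$.

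Set $p^{-1}=0$ and $T'=\min\{T,1+\lfloor\log_{64}\kappa\rfloor\}$. In round $t<T'$, find $\delta^t$ such that
$$G_k(\theta^t;\delta^t)\ge\frac{a_k}{2\kappa}+\frac{p_k^{t-1}}{64}\qquad\text{for all }k.\tag{10}$$
Set $p_k^t=\nabla u_k(\theta^t)\cdot\delta^t$ and $\theta^{t+1}=\theta^t+\delta^t/4$. Stop moving if (10) is infeasible, or after $T'$ rounds.

Fix a client and drop its index. From (10),
$$\kappa\|\delta^t\|^2\le2p^t,\qquad p^t\ge\frac a{2\kappa}+\frac{p^{t-1}}{64}.$$
By (1) and concavity,
$$\tfrac3{16}p^t\le u(\theta^{t+1})-u(\theta^t)\le\tfrac14p^t.\tag{11}$$
So the algorithm is a common-descent algorithm.

Now suppose $u(z)\ge a$. By (3), round $0$ is feasible. Assume that rounds $0,\dots,t$ were feasible and that $64^{t+1}\le\kappa$. Then
$$u(\theta^{t+1})\le\tfrac14p^t\sum_{i=0}^t64^i\le\tfrac12\,64^tp^t\le\tfrac\kappa{32}p^t.$$
Smoothness gives $\nabla u(\theta^{t+1})\cdot\delta^t\ge p^t-\frac\kappa4\|\delta^t\|^2\ge p^t/2$. It follows that $G(\theta^{t+1};\delta^t/4)\ge p^t/16$. Using (3) and the concavity of $G$,
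$$G\Big(\theta^{t+1};\ \frac12\cdot\frac{\delta^t}4+\frac12\cdot\frac{z-\theta^{t+1}}\kappa\Big)\ge\frac{p^t}{32}+\frac{a-u(\theta^{t+1})}{2\kappa}\ge\frac{p^t}{64}+\frac a{2\kappa}.$$
This step is the same for all clients, so round $t+1$ is feasible.

By (11), the final share is at least $3T'/(32\kappa)$. Since $1+\lfloor\log_{64}\kappa\rfloor\ge\frac17\log_22\kappa$ and $3/224>1/75$, the left inequality follows.

### C.2 The hard instance

For $\kappa<4$, the right inequality follows from $S_{\rm cl}\le S_{\rm sh}\le1$. Assume $\kappa\ge4$, and set
$$n=\lceil\log_4\kappa\rceil,\qquad\omega_j=\kappa2^{-j}\quad(0\le j\le n).$$
Then $1<\omega_n\le\sqrt\kappa$.

Index the $d=4^n<4\kappa$ coordinates by words in $\{1,2,3,4\}^n$. Let $c(i,\ell)$ be the length of the longest common prefix of the words $i$ and $\ell$. Define
$$X(\theta)=\sum_i\theta_i,\qquad(w_\ell)_i=\omega_{c(i,\ell)},\qquad h_b(x)=\kappa\Big(x-\frac{x^2}2\Big)+\frac{\kappa-1}2(x-b)_+^2.$$
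Choose a secret word $\ell^*$ uniformly at random. Put $b_{\ell^*}=1$, and $b_\ell=1-2^{-c(\ell,\ell^*)}$ for $\ell\ne\ell^*$. For a small $\varepsilon\in(0,\frac12)$, the clients are as follows.

| Client | Gain | Matrix |
|---|---|---|
| client $0$ | $X-\frac12X^2-\frac\varepsilon2\lVert\theta\rVert^2$ | $\mathbf 1\mathbf 1^\top+\varepsilon I$ |
| coordinate client $i$ | $\theta_i-\frac\varepsilon2\lVert\theta\rVert^2$ | $\varepsilon I$ |
| guard $\ell$ | $h_{b_\ell}(w_\ell\cdot\theta)-\frac\varepsilon2\lVert\theta\rVert^2$ | $w_\ell w_\ell^\top+\varepsilon I$ |

All gains vanish at $0$ and satisfy (1). The matrices do not depend on $\ell^*$.

**A feasible target.** For $x\ge b$,
$$h_b(x)=h_b(b)+\kappa(1-b)(x-b)-\tfrac12(x-b)^2.$$
Evaluate the guards at the coordinate vector $e_{\ell^*}$, ignoring the $\varepsilon$ terms. A guard with $c(\ell,\ell^*)=j<n$ has argument $\omega_j=\kappa(1-b_\ell)>1$. Its value is therefore $h_{b_\ell}(b_\ell)+\frac12(\omega_j^2-b_\ell^2)>0$. The guard $\ell^*$ has value $\frac\kappa2-\frac12(\omega_n-1)^2>0$.

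Take $z=e_{\ell^*}+\nu\mathbf 1$. Choose first $\nu>0$ and then $\varepsilon>0$ small enough for all of the finitely many secrets. Then $u_0(z)\ge1/3$, and all other gains are at least some $\alpha>0$ independent of $\ell^*$. Use these lower bounds as the target. The share of $\theta^T$ is at most $3X(\theta^T)$.

### C.3 Two consequences of common descent

Write $X^t=X(\theta^t)$.

**No coordinate decreases.** Since all gains are nonnegative, $\theta^t\ge0$ and $X^t\le2$. Let $E=\|\theta^{t+1}\|^2-\|\theta^t\|^2$. The coordinate clients force $\theta_i^{t+1}-\theta_i^t\ge\varepsilon E/2$. Multiply by $\theta_i^{t+1}+\theta_i^t$ and sum to get
$$E\ge\tfrac\varepsilon2(X^t+X^{t+1})\,E.$$
The coefficient on the right is below $1$. Hence $E\ge0$, and so $\theta^{t+1}\ge\theta^t$.

**Steps are small.** For each rational $q>0$, form a decoy by subtracting $\frac{\kappa-1}2(X-q)_+^2$ from $u_0$. Apply Lemma 3.3 and let $q\downarrow X^t$. With $\Delta=X^{t+1}-X^t$, and using $E\ge0$ and $X^t\ge0$, we obtain $\Delta-\frac\kappa2\Delta^2\ge0$. Thus
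$$X^{t+1}-X^t\le2/\kappa.\tag{12}$$
In particular, the share is at most $6T/\kappa$.

### C.4 The secret is learned one letter at a time

For $0\le j\le n$, define
$$V_j(\theta)=\sum_i\omega_{\min\{c(i,\ell^*),j\}}\,\theta_i,\qquad Y_j(\theta)=\sum_{i:\,c(i,\ell^*)\ge j}\theta_i.$$
Both depend on only the first $j$ letters of $\ell^*$. They satisfy
$$V_{j+1}=V_j-\omega_{j+1}Y_{j+1},\qquad V_n(\theta)=w_{\ell^*}\cdot\theta.\tag{13}$$
Let $t_j$ be the first $t\le T$ with $V_j(\theta^t)\ge1-2^{-j}$, or $T$ if there is none. By (13), $0=t_0\le t_1\le\dots\le t_n$.

We claim that the run up to and including $\theta^{t_j}$ is determined by the random seed and the first $j$ letters of $\ell^*$. A guard with $c(\ell,\ell^*)<j$ is entirely determined by those letters. For any other guard and any $t<t_j$,
$$w_\ell\cdot\theta^t\le V_j(\theta^t)<1-2^{-j}\le b_\ell.$$
So the term containing $b_\ell$ vanishes near $\theta^t$. The remaining clients do not depend on the secret. Induction on $t$ proves the claim.

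The next letter is therefore uniform given $\theta^{t_j}$ and the first $j$ letters. With $y_j=\mathbb E\,Y_j(\theta^{t_j})$, this gives
$$\mathbb E\,Y_{j+1}(\theta^{t_j})=y_j/4.\tag{14}$$

Next we bound the progress between $t_j$ and $t_{j+1}$. Suppose $t_{j+1}>t_j$. By (13) and the definition of these times,
$$V_{j+1}(\theta^{t_j})\ge1-2^{-j}-\omega_{j+1}Y_{j+1}(\theta^{t_j}),\qquad V_{j+1}(\theta^{t_{j+1}-1})<1-2^{-j-1}.$$
All coefficients of $V_{j+1}$ are at least $\omega_{j+1}=\kappa2^{-j-1}$, and no coordinate decreases. Subtracting the two inequalities, and using (12) for the last step, we get
$$X^{t_{j+1}}-X^{t_j}\le\frac3\kappa+Y_{j+1}(\theta^{t_j}).\tag{15}$$
This also holds when $t_{j+1}=t_j$.

The increase of $Y_{j+1}$ is at most that of $X$. Hence (14) and (15) give $y_{j+1}\le y_j/2+3/\kappa$. Since $y_0=0$, every $y_j$ is at most $6/\kappa$. Each increment in (15) therefore has expectation at most $9/(2\kappa)$.

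It remains to treat the rounds after $t_n$. Once $V_n\ge1$, any further move harms the guard $\ell^*$, because $h_1$ is strictly decreasing on $[1,\infty)$. Every move must therefore start at a point with $V_n<1$. So
$$X^T-X^{t_n}\le\frac{2^{-n}}{\omega_n}+\frac2\kappa=\frac3\kappa.$$

Altogether, the expected share is at most $3(\frac92n+3)/\kappa\le23\log_2(2\kappa)/\kappa$. This bound on the average over $\ell^*$ also holds for some fixed $\ell^*$. ∎

## Appendix D. Proof of Theorem 4.5

Put $H=(A+1)^2$ and $\sigma=\sqrt{2H/(\kappa-1)}$, so that $\gamma=(1+1/A)^2(\beta+4\sigma)$. We may assume $\sigma<1/4$, since otherwise $\gamma\ge1$.

Write $\theta=(s,y)\in\mathbb R\times\mathbb R^{d-1}$, and let $w$ be a uniformly random unit vector in $\mathbb R^{d-1}$. With $q(\theta)=(A+1)s-\frac12\|\theta\|^2$, define
$$u_1=q+H(1-s)-\tfrac{\kappa-1}2(\sigma-s)_+^2,\qquad u_2=q-\tfrac{\kappa-1}4(s-2\sigma-w\cdot y)_+^2.$$
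Both gains vanish at $0$, satisfy (1) with $B_k=I$, and equal $A$ at $(1,w)$. It suffices to show that $u_2\le\gamma A$ at every broadcast model.

**The direction $w$ stays hidden.** Consider a fictitious run in which the local information about $u_2$ at broadcast models is replaced by that of $q$. The algorithm may be extended arbitrarily to inconsistent answers. In this run, all answers depend on $w$ only through its inner products with the $y$-parts of the named points.

Orthonormalize these parts in order. Given the seed and the inner products revealed so far, the remaining component of $w$ has a rotation-invariant law in the orthogonal complement. By induction, each new basis vector has expected squared inner product $1/(d-1)$ with $w$. We may assume $N\le d-1$ and pad the basis to $N$ vectors. If $\Pi$ is the projection onto their span, then $\mathbb E\|\Pi w\|^2=N/(d-1)$. By Markov's inequality, the event
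$$\|\Pi w\|\le\frac\sigma{2(A+1)}\tag{16}$$
has probability at least $1-2\kappa N/(d-1)$.

Assume (16), and assume that the real run satisfies (2). Every broadcast model has $q\ge u_2\ge0$, so its norm is at most $2(A+1)$. While the two runs agree, such a model has $|w\cdot y|\le\sigma$. If also $s<\sigma$, then $u_2=q$ near it, and the runs continue to agree. They therefore agree up to and including the choice of the first broadcast model with $s\ge\sigma$.

**That model locks in a large gain.** At this model, $u_2\ge0$ gives
$$\frac H{2\sigma^2}(s-3\sigma)_+^2\le(A+1)s.$$
Since $H\ge2(A+1)$, we get $(s-3\sigma)_+^2\le\sigma^2s$. If $s>4\sigma$, the left side would exceed $s^2/16>s\sigma/4>\sigma^2s$. Hence $s\le4\sigma$, and $u_1\ge H(1-4\sigma)$ at this model.

By (2), this and every later broadcast model satisfy
$$H(1-\beta-4\sigma)\le u_1\le H-A(A+1)s.$$
So $s\le(1+1/A)(\beta+4\sigma)$. All other broadcast models have $s<\sigma$ and obey the same bound. Finally, $u_2\le(A+1)s\le\gamma A$. ∎

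## Appendix E. Proof of Theorem 4.6

### E.1 Client-specific curvature

Let $T=\lceil\kappa\ln\frac1{1-\beta}\rceil$ and $\eta=1-(1-\beta)^{1/T}\le1/\kappa$. In each round, take a step with $G(\theta^t;\delta)\ge\eta(a-u(\theta^t))$, and stop moving if none exists. Every step taken gives
$$u(\theta^{t+1})\ge(1-\eta)u(\theta^t)+\eta a.$$
The gains therefore stay nonnegative, and (2) holds because $(1-\eta)^T=1-\beta$. If the target is feasible, (3) shows that a step always exists. Then $u(\theta^T)\ge\beta a$.

### E.2 Acceleration under shared curvature

Set
$$\varepsilon=\beta-\rho,\qquad m=\lceil8/\varepsilon^2\rceil,\qquad N=\Big\lceil\sqrt{3200\,\kappa m^3/\varepsilon^3}\Big\rceil,\qquad\lambda=\frac{100\kappa m^2}{N^2}\le\frac{\varepsilon^3}{32m}.$$
Note that $1-\rho\ge\varepsilon$ and $N\ge8/\varepsilon$.

**The algorithm.** The server first broadcasts $0$. It maintains the set $Z$ of all $v$ such that
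$$u_k(y)+\nabla u_k(y)\cdot(v-y)-\tfrac12\|v-y\|^2\ge a_k$$
for every client $k$ and every model $y$ broadcast so far. This compact convex set only shrinks. By (1), it contains every model that meets the target. If it becomes empty, the server halts at its last broadcast model. Otherwise, let $v$ be its minimum-norm point.

The server also keeps a private point $x$, initially $0$, and a number $P$, initially $1$. It works in epochs. At the start of an epoch, set $r=\|v\|$, $v_0=v$, and $x_i=x$ for all $i\le0$. With $\tau_i=i/N^2$, do the following for $i=1,\dots,N$.

1. Broadcast $y_i=x_{i-1}+(x_{i-1}-x_{i-1-m})/m$. Update $Z$, and let $v_i$ be its minimum-norm point.
2. If $\|v_i\|>2r$, end the epoch.
3. Otherwise *commit*: set $x=x_i=(1-\tau_i)x_{i-1}+\tau_iv_i$ and multiply $P$ by $1-\tau_i$. If now $P\le1-\rho$, output $x$.

Throughout, $P\ge(1-\rho)(1-1/N)\ge\varepsilon/2$. Since $\|v\|$ never decreases, induction gives $\|x\|\le(1-P)\|v\|$.

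**Number of rounds.** Fix $k$ with $a_k>0$. The constraint from $y=0$ gives $a_k/\sqrt{D_k}\le\|v\|\le2\sqrt{D_k}$. So at most $\log_2(2D_k/a_k)$ epochs end in step 2. A full epoch multiplies $P$ by at most $e^{-1/2}$, so at most $2\ln(1/\varepsilon)$ full epochs precede the last epoch. Feasibility implies $D_k/a_k\ge2$, and $N=O(\varepsilon^{-9/2}\sqrt\kappa)$. This gives the claimed number of rounds.

**Broadcasts are close to commits.** Consider the first $n$ commits of an epoch. Put $\delta_i=x_i-x_{i-1}$, which is zero for $i\le0$. For $1\le i\le n$, we have $\|\delta_i\|\le4\tau_ir$ and
$$\delta_i-\delta_{i-1}=N^{-2}(v_i-x_{i-1})+\tau_{i-1}(v_i-v_{i-1})-\tau_{i-1}\delta_{i-1}.$$
Minimum-norm points of nested convex sets satisfy $\|v_i-v_{i-1}\|^2\le\|v_i\|^2-\|v_{i-1}\|^2$, and these bounds sum to at most $4r^2$. By Minkowski's inequality,
$$\Big(\sum_{i=1}^n\|\delta_i-\delta_{i-1}\|^2\Big)^{1/2}\le\frac{4r\sqrt n}{N^2}+2\tau_nr+4\tau_n^2r\sqrt n\le10\tau_nr.$$
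Now $x_i-y_i=\frac1m\sum_{j=1}^m(\delta_i-\delta_{i-j})$, and $\tau_n^2\le2N^{-2}\sum_{i=1}^n\tau_i$. A second use of Minkowski's inequality gives
$$\frac\kappa2\sum_{i=1}^n\|x_i-y_i\|^2\le50\kappa m^2\tau_n^2r^2\le\lambda\sum_{i=1}^n\tau_ir^2.\tag{17}$$

**Gains at private points.** Fix a client and drop its index. Just before a commit we have $P\ge\varepsilon$, so
$$\|v_i-y_i\|\ge\varepsilon\|v_i\|-4r/N\ge\varepsilon r/2.$$
The linearization of $u$ at $y_i$ is at least $u(x_{i-1})$ at $x_{i-1}$. Because $v_i\in Z$, it is at least $a+\frac12\|v_i-y_i\|^2$ at $v_i$. By (1),
$$u(x_i)\ge(1-\tau_i)u(x_{i-1})+\tau_i\Big(a+\frac{\varepsilon^2r^2}8\Big)-\frac\kappa2\|x_i-y_i\|^2.\tag{18}$$

Let $Q$ be the sum of $\tau_ir^2$ over all commits so far, in all epochs. Unroll (18) from the start. Every product of factors $1-\tau_i$ lies in $[P,1]$, so (17) yields
$$u(x)\ge(1-P)a+\Big(\frac{\varepsilon^3}{16}-\lambda\Big)Q\ge(1-P)a+m\lambda Q.\tag{19}$$
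In particular, the output of step 3 has share at least $\rho$.

Unrolling (18) from an earlier private point $x'$ gives $u(x)\ge Pu(x')-\lambda Q$. By (19), $\lambda Q\le u(x)/m$, so
$$P\,u(x')\le(1+1/m)\,u(x).\tag{20}$$

**Gains at broadcast models.** A model broadcast in step 1 has the form $y=x+(x-x')/m$. Here $x$ is the current private point and $x'$ is an earlier one, possibly equal to $x$. If the epoch has had $n$ commits, then $\|x-x'\|\le4m\tau_nr$.

Concavity and $u(x')\ge0$ give $u(y)\le(1+1/m)u(x)$. Applying the right side of (1) at $x$, toward both $x'$ and $y$, gives
$$u(y)\ge\Big(1+\frac1m\Big)u(x)-\frac{u(x')}m-\frac\kappa m\|x-x'\|^2.$$
The last term is at most $16\kappa m\tau_n^2r^2\le\lambda Q\le u(x)/m$. By (20), $u(x')/m\le4u(x)/(\varepsilon m)\le\varepsilon u(x)/2$. Hence
$$(1-\varepsilon/2)\,u(x)\le u(y)\le(1+1/m)\,u(x).\tag{21}$$
This also holds for the initial model and the output, where $y=x$.

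Let $y'$ be broadcast before $y$. Combining (20) and (21),
$$u(y)\ge\frac{(1-\varepsilon/2)P}{(1+1/m)^2}\,u(y')\ge(1-\rho)\Big(1-\frac\varepsilon2-\frac1N-\frac2m\Big)u(y')\ge(1-\beta)\,u(y').$$
This proves (2), and the argument did not use feasibility of the target.

### E.3 The converse

Assume $\kappa>1$. Take one client with $u(s)=s-s^2/2$, $B_1=1$ and target $1/2$. Use the decoys $u(s)-\frac{\kappa-1}2(s-q)_+^2$ for rational $q>0$.

If $q>\max_{j\le t}\theta^j$, Lemma 3.3 shows that the decoy's gain at $\theta^{t+1}$ is nonnegative. Since $u\le1/2$, this forces $\theta^{t+1}\le q+1/\sqrt{\kappa-1}$. Thus $\theta^T\le T/\sqrt{\kappa-1}$, and the share is at most $2T/\sqrt{\kappa-1}$. ∎
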